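# SUBDIFFERENTIALS OF COMPOSED FUNCTIONS AND OPTIMAL CONTROL WITH STATE COSTS OF HIGH DEGREE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and main results.** Let $\Omega$ be a bounded open subset of $R^n$, $1<P<\infty$ and $r=P/(P-1)$. We put $V=L^P(\Omega)$, $V'=L^r(\Omega)$ and consider a linear operator $\Lambda$ in $V$ with the following property.

(A) *$\Lambda$ has a bounded inverse, and $-\Lambda$ generates a strongly continuous semigroup of positivity preserving operators $T_t$ which do not increase the norms of $L^1$ and $L^\infty$.*

Examples are $-\Delta$ with Dirichlet conditions, its powers of order between $0$ and $1$, and the heat operator, time being one of the coordinates.

Let $j:R\to[0,+\infty[$ and $h:R\to[0,+\infty]$ be convex and lower semicontinuous, with $j(0)=h(0)=0$. On $V$ we define $J(y)=\int j(y)\,dx$ and $H(u)=\int h(u)\,dx$. Recall that the subdifferentials of these functionals are computed pointwise [8]. A star on a convex function denotes its conjugate.

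The cost of reaching the state $y$ in the control system $\Lambda y=u$ is the composed function

$$\Gamma(y)=J(y)+H(\Lambda y),\qquad y\in \mathrm{Dom}\,\Lambda, \tag{1.1}$$

extended by $+\infty$ to $V$. We study the formula

$$\partial\Gamma(y)=\partial J(y)+\Lambda^*\partial H(\Lambda y),\qquad \forall y\in\mathrm{Dom}\,\Lambda. \tag{1.2}$$

The inclusion $\supseteq$ is immediate. The other inclusion says that for $f\in\partial\Gamma(y)$ there are $w\in V'$ and an adjoint state $p\in\mathrm{Dom}\,\Lambda^*$ such that

$$\Lambda y=u,\qquad \Lambda^*p+w=f,\qquad w\in\partial j(y),\quad p\in\partial h(u)\ \text{ a.e.} \tag{1.3}$$

Tiba [11] obtains such systems, for general convex integrands, when the cost grows in the state at most like $|y|^P$. No growth condition is imposed in the control. Our main result keeps this freedom and, for costs of the form (1.1), removes the bound on the degree in the state.

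**Theorem 1.** *Assume* (A). *Let $j\not\equiv0$ be even and suppose that, for some $q<\infty$,*

$$\theta^Pj(s)\le j(\theta s)\le\theta^qj(s),\qquad \theta\ge1,\ s\in R. \tag{1.4}$$

*Suppose also that either* (i) *$P\ge2$, or* (ii) *the operators $T_t$ are symmetric. Then* (1.2) *holds for every $h$ as above. Moreover, $w$ in* (1.3) *can be chosen so that*

$$\|w\|_r\le C\|f\|_r, \tag{1.5}$$

*where $C$ depends only on $P$ and $q$.*

Thus $j(s)=|s|^q$ is admissible for every $q\ge P$, and the constant does not depend on the dimension, the state operator or the control cost. For $P=2$ and $h(u)=u^2/2$ it follows that $y\mapsto\Lambda^*\Lambda y+|y|^{q-2}y$ is maximal monotone in $L^2$ on the intersection of the two domains, for all $q\ge2$ and all $\Lambda$ satisfying (A).

For the Poisson equation with quadratic control cost, in high dimension, we find exactly which state costs are admissible.

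**Theorem 2.** *Let $\Omega$ have smooth boundary, $\Lambda=-\Delta$ with Dirichlet conditions, $h(u)=u^2/2$, $1<P\le2$ and $n>4r$. Let $j:R\to[0,+\infty[$ be any convex function with $j(0)=0$. Then* (1.2) *holds if and only if there is $C$ such that*

$$j(2s)+j(-s)\le C\,(1+j(s)+|s|^\kappa),\quad s\in R,\qquad\text{where }\ \kappa=1+\frac n{n-4r}. \tag{1.6}$$

For $P=2$ and $n\ge9$, this characterizes the $j$ for which $\Delta^2+\partial J$, with $y=\Delta y=0$ on the boundary, is maximal monotone in $L^2$. The condition fails for $j(s)=\cosh s-1$ and, when $n\ge13$, for $j(s)=s^2+(s^+)^4$. Hence neither the upper bound in (1.4) nor evenness can simply be omitted from Theorem 1.

For $\Lambda=-\Delta$ and $j(s)=|s|^q$, $q>P$, the domains of the two terms in (1.1) span a dense proper subspace of $V$. So the qualification of [11] and that of Attouch and Brezis [1] both fail. The closedness conditions introduced later (see [2]) would themselves require a compactness estimate such as (1.5). Duality in $L^q$ gives only $w\in L^{q/(q-1)}$, and improving this by Sobolev embeddings restricts $q$ in terms of $n$.

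Theorem 1 is a counterpart, for optimality systems, of the theorems of Brezis, Crandall and Pazy [3] and of Brezis and Strauss [4] on the single equation $\Lambda y+\partial j(y)\ni f$. Their method is to multiply by a monotone function of $y$, which gives no sign in (1.3). Work on higher order semilinear equations [12], [7], [9] concerns bounded and classical solutions. From Tomi [12] we take the auxiliary function $j(y)+\frac12(\Delta y)^2$.

In case (i) we multiply (1.3) by the derivatives of a specially constructed concave-convex function of $(y,p)$, in the spirit of Burkholder's method [5]. In case (ii) we use a truncation based on the tangent construction familiar from outer billiards [10]. The necessity in Theorem 2 comes from the singular multipliers of the biharmonic obstacle problem (cf. [6]).

Sections 2 and 3 contain the proofs. In Section 4 we derive optimality conditions.

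**2. Proof of Theorem 1.** We first prove (1.5) for every solution of (1.3), under the additional assumption

$$j(s)\le c_2|s|^P,\qquad c_1|s|^P\le h(s)\le c_2|s|^P\qquad(c_1>0). \tag{2.1}$$

Then $h^*(s)$ lies between two positive multiples of $|s|^r$, and $u\in\partial h^*(p)$. The constants $c_1,c_2$ will serve only to ensure integrability.

Put $m(s)=j(s)/|s|$ and $m(0)=0$. By (1.4),

$$ws\ge0,\qquad Pm(s)\le|w|\le qm(s)\qquad\text{for } w\in\partial j(s). \tag{2.2}$$

Define the odd $C^1$ function $\psi$ by

$$\psi'(s)=\big(j(s)/|s|^P\big)^{r-1}=m(s)^{r-1}/|s|.$$

Its derivative is bounded, positive for $s\neq0$ and nondecreasing in $|s|$. By (1.4), $\psi'(\theta s)\ge\theta^{(q-P)(r-1)}\psi'(s)$ for $0<\theta\le1$. Integration gives

$$|\psi(s)|^{P-1}\le m(s)\le\Big(\frac{q-1}{P-1}\Big)^{P-1}|\psi(s)|^{P-1}. \tag{2.3}$$

We shall use (A) in the following form. For $T=T_t$, the positive bimeasure $(E,E')\mapsto\int_ET1_{E'}\,dx$ extends to a measure $\nu$ on $\Omega\times\Omega$. Adjoin a point $\partial$ to $\Omega$, at which all functions are given the value $0$, and set

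$$\nu(dx,\partial)=(1-T1)\,dx,\qquad \nu(\partial,dx')=(1-T^*1)\,dx'.$$

The two marginals of $\nu$ are now equal, and on $\Omega$ they are the Lebesgue measure. For $v\in V$, $z\in V'$,

$$\int z\,(v-Tv)\,dx=\iint z(x)\,[v(x)-v(x')]\,d\nu=\iint v(x')\,[z(x')-z(x)]\,d\nu. \tag{2.4}$$

**Lemma.** *Let $P\ge2$, let $j$ be as in Theorem 1, and assume* (2.1). *There are Borel functions $\Phi,\Phi_1,\Phi_2$ on $R^2$, vanishing at the origin, such that*

$$\Phi(y',p)\le\Phi(y,p)+\Phi_1(y,p)(y'-y),\qquad \Phi(y,p')\ge\Phi(y,p)+\Phi_2(y,p)(p'-p), \tag{2.5}$$

$$|\Phi|+|\Phi_1|^r+|\Phi_2|^P\le \mathrm{const}\,(1+|y|^P+|p|^r), \tag{2.6}$$

*and, for all $w\in\partial j(y)$ and $u\in\partial h^*(p)$,*

$$u\,\Phi_1(y,p)+w\,\Phi_2(y,p)\ge2^{-P-1}N^P,\qquad N=\max\{|\Phi_2(y,p)|,|\psi(y)|\}. \tag{2.7}$$

*Proof.* Since $r\le2$, the even continuous function

$$a(s)=\tfrac32\,|s|\,m(s)^{2-r}|\psi(s)|$$

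increases strictly from $0$ to $\infty$ on $[0,\infty[$. Let $\pi$ be the increasing homeomorphism of $R$ with $h^*(\pi(s))=a(s)$. Put

$$F(y,p)=\int_0^y\psi'(s)\,(p-\pi(s))\,ds$$

and let $\Phi(\cdot,p)$ be the least concave majorant of $F(\cdot,p)$.

We have $F(y,p)/|y|\to-\infty$ as $|y|\to\infty$. Hence $\Phi$ is finite, and there are contact points (points where $\Phi=F$) on both sides of any $y$. Let $y_-\le y\le y_+$ be the nearest ones and write $y=\theta y_-+(1-\theta)y_+$. On $[y_-,y_+]$ the function $\Phi(\cdot,p)$ is affine, and it is tangent to $F(\cdot,p)$ at the ends. Define

$$\Phi_1=F_y(y_-,p)=F_y(y_+,p),\qquad \Phi_2=\theta\psi(y_-)+(1-\theta)\psi(y_+).$$

The first inequality in (2.5) expresses concavity. The second follows from

$$\Phi(y,p')\ge\theta F(y_-,p')+(1-\theta)F(y_+,p')=\Phi(y,p)+\Phi_2\,(p'-p).$$

Being finite and concave-convex, $\Phi$ is continuous. The contact set is therefore closed in $R^2$, and all our functions are Borel. They vanish at the origin because $F(\cdot,0)$ is concave.

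Let $t=\pi^{-1}(p)$. From $u\in\partial h^*(p)$ we get

$$uF_y(s,p)\ge\psi'(s)\,[a(t)-a(s)],\qquad s\in R. \tag{2.8}$$

If $y$ is a contact point, then $\Phi_2=\psi(y)$. Since $a\psi'=\frac32m|\psi|$, relations (2.8), (2.2) and (2.3) give

$$u\Phi_1+w\Phi_2\ge(P-\tfrac32)\,m(y)|\psi(y)|\ge\tfrac12|\psi(y)|^P,$$

which implies (2.7).

Now let $y_-<y<y_+$. Changing the signs of all variables and reflecting $h$ if necessary, we may suppose $p\ge0$. The function $F(\cdot,p)$ increases up to its maximum at $t$, which is thus a contact point. Its derivative is strictly decreasing on $]-\infty,0]$ and on $[t,\infty[$, so neither half-line contains $[y_-,y_+]$. Consequently $0<y_+\le t$, and $u\ge0$.

If $y_-<0$, the equality

$$\psi'(y_-)(p-\pi(y_-))=\psi'(y_+)(p-\pi(y_+))$$

forces $\psi'(y_-)<\psi'(y_+)$, whence $|y_-|<y_+$. In all cases,

$$[y_-,y_+]\subset[-t,t],\qquad N\le\psi(t),\qquad 0\le\Phi_1\le p\,\psi'(t). \tag{2.9}$$

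Put $z=\max\{y_-,0\}$. The tangent at $y_-$ lies above $F(\cdot,p)$, so

$$2t\,\Phi_1\ge F(t,p)-F(y_-,p)\ge F(t,p)-F(z,p).$$

For $0\le s\le t$ we have $a(t)-a(s)\ge\frac32t\,m(t)^{2-r}[\psi(t)-\psi(s)]$. Also $m(t)^{2-r}\ge\psi(t)^{P-2}$, by (2.3). Integrating (2.8) over $[z,t]$ we obtain

$$u\Phi_1\ge\tfrac38\,m(t)^{2-r}[\psi(t)-\psi(z)]^2\ge\tfrac38\,[\psi(t)-\psi(z)]^P. \tag{2.10}$$

If $y_-\ge0$, then $w\Phi_2\ge m(y)\psi(z)\ge\psi(z)^P$. Adding (2.10), we get $u\Phi_1+w\Phi_2\ge\frac38\,2^{1-P}\psi(t)^P$, and (2.7) follows.

If $y_-<0$, then (2.10) reads $u\Phi_1\ge\frac38\psi(t)^P$, and it suffices to prove

$$w\Phi_2\ge-\tfrac23\,u\Phi_1. \tag{2.11}$$

Here $\Phi_2$ is the value at $y$ of the chord of $\psi$ over $[y_-,y_+]$. The ratio $\psi(s)/s$ is nondecreasing in $|s|$, and $|y_-|<y_+\le t$. So this chord is nonnegative at $0$, and its slope lies between $0$ and $\psi(t)/t$. For $y\ge0$ we deduce $w\Phi_2\ge0$.

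For $y<0$ we have $\Phi_2\le(y-y_-)\psi(t)/t$ and, by convexity, $|w|(y-y_-)\le j(y_-)$. The ratio $j(s)/\psi'(s)=s^2m(s)^{2-r}$ is nondecreasing in $|s|$. Therefore

$$-w\Phi_2\le j(y_-)\frac{\psi(t)}t\le\psi'(y_-)\,t\,m(t)^{2-r}\psi(t)=\tfrac23\,\psi'(y_-)\,a(t).$$

On the other hand $\pi(y_-)<0$, so

$$u\Phi_1\ge\psi'(y_-)\,up\ge\psi'(y_-)\,h^*(p)=\psi'(y_-)\,a(t).$$

This proves (2.11), and with it (2.7).

Finally, (2.1) and (1.4) give $a(s)\le C|s|^P$ for all $s$, and $a(s)\ge c|s|^P$ for $|s|\ge1$. Hence $|\pi(s)|\le C|s|^{P-1}$ and $|t|\le C(1+|p|^{r-1})$. Together with (2.9) and the boundedness of $\psi'$, these inequalities yield (2.6). ∎

*The estimate in case* (i). Let $(y,u,p,w)$ solve (1.3). We write $y,p$ for the values at $x$ and $y',p'$ for those at $x'$. By (2.5),

$$\Phi_2(y',p')(p'-p)+\Phi_1(y,p)(y'-y)\ge[\Phi(y',p')-\Phi(y',p)]+[\Phi(y',p)-\Phi(y,p)].$$

The mixed terms cancel. What remains on the right is $\nu$-integrable by (2.6), and its integral is zero because the marginals are equal. By (2.4),

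$$\int\big[(p-T_t^*p)\,\Phi_2(y,p)-(y-T_ty)\,\Phi_1(y,p)\big]\,dx\ge0.$$

Divide by $t$ and let $t\to0$. Since $\Phi_2(y,p)\in V$ and $\Phi_1(y,p)\in V'$, system (1.3) gives

$$\int(u\Phi_1+w\Phi_2)\,dx\le\int f\,\Phi_2\,dx.$$

By (2.7) and Hölder's inequality, $\|N\|_P^{P-1}\le2^{P+1}\|f\|_r$. From (2.2) and (2.3) we obtain (1.5), with $C=2^{P+1}q\big(\frac{q-1}{P-1}\big)^{P-1}$.

*The estimate in case* (ii). Fix $\lambda>0$ and consider the compact convex set

$$K=\{(y,p)\in R^2:\ j(y)+h^*(p)\le\lambda\}.$$

Write $(a,b)^\perp=(-b,a)$. For $U\in K$ put $Z(U)=U$. Through a point $U\notin K$ pass two supporting lines of $K$. On one of them the contact points $Z$ have the property that $(U-Z)^\perp$ is an outward normal to $K$ at $Z$. Let $Z(U)$ be the one of these points nearest to $U$.

The Borel map $\xi(U)=(U-Z(U))^\perp$ vanishes at $0$ and is monotone. Indeed, $\xi(U)-\xi(U')$ is orthogonal to $(U-Z)-(U'-Z')$, so the monotonicity of the normal cone gives

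$$(\xi(U)-\xi(U'))\cdot(U-U')=(\xi(U)-\xi(U'))\cdot(Z-Z')\ge0.$$

Take $U=(y,p)$ from (1.3) and write $Z(U)=(z_1,z_2)$. These two functions are bounded, so $\xi(U)=(z_2-p,\,y-z_1)\in V'\times V$. The measure $\nu$ is now symmetric, and (2.4) gives

$$\int(U-T_tU)\cdot\xi(U)\,dx=\tfrac12\iint(U-U')\cdot(\xi(U)-\xi(U'))\,d\nu\ge0.$$

Dividing by $t$ and passing to the limit, we find

$$\int[w(y-z_1)+u(p-z_2)]\,dx\le\int f\,(y-z_1)\,dx.$$

Put $W=j(y)+h^*(p)$ and let $\sigma$ be the inverse of $j$ on $[0,\infty[$. Both integrands vanish where $W\le\lambda$. Elsewhere the left one is at least $W-\lambda$, by convexity, and $|y-z_1|\le2\sigma(W)$. Thus

$$\int(W-\lambda)^+dx\le2\int_{\{W>\lambda\}}|f|\,\sigma(W)\,dx. \tag{2.12}$$

By monotone convergence this also holds for $\lambda=0$.

The function $\Psi(\lambda)=\psi'(\sigma(\lambda))=\lambda^{r-1}/\sigma(\lambda)^r$ is bounded and nondecreasing. Since $\Psi(\lambda)/\lambda^{r-1}$ decreases, $\int_0^W\Psi\,d\lambda\ge W\Psi(W)/r$. Integrate (2.12) against $d\Psi(\lambda)$, with the mass $\Psi(0+)$ placed at $0$. For $b=m(\sigma(W))$ we have $b^r=W\Psi(W)\in L^1$ and $b^{r-1}=\sigma(W)\Psi(W)$, so we obtain

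$$\frac1r\int b^r\,dx\le2\int|f|\,b^{r-1}dx.$$

Hence $\|b\|_r\le2r\|f\|_r$. As $|w|\le qm(y)\le qb$, (1.5) holds with $C=2qr$.

*Removal of* (2.1). Let $f\in\partial\Gamma(y)$ and $u=\Lambda y$. Then $y$ minimizes $v\mapsto\Gamma(v)-\int fv$. Denote the minimum by $\gamma$. For $\varepsilon>0$ and $k\ge1$ set

$$h_\varepsilon=h+\varepsilon|\cdot|^P,\quad j_k(s)=\min_z\{j(z)+k|s-z|^P\},\quad h_{\varepsilon k}(s)=\min_z\{h_\varepsilon(z)+k|s-z|^P\}.$$

The function $j_k\not\equiv0$ is even and satisfies (1.4), as one sees by scaling $z$. The pair $j_k,h_{\varepsilon k}$ satisfies (2.1), with $c_1$ independent of $k$.

With these integrands the cost is a continuous coercive function of the control. It has a minimizer $(y_k,u_k)$, with value $\gamma_k\le0$. The chain rule for continuous convex functions provides $w_k,p_k$ solving the corresponding system (1.3). We have proved that $\|w_k\|_r\le C\|f\|_r$, and Fenchel's equality gives

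$$\int[j_k^*(w_k)+h_{\varepsilon k}^*(p_k)]\,dx=-\gamma_k. \tag{2.13}$$

For fixed $\varepsilon$ the $u_k$ are bounded in $V$, while $j_k\uparrow j$ and $h_{\varepsilon k}\uparrow h_\varepsilon\ge h$. Weak lower semicontinuity and monotone convergence give $\liminf\gamma_k\ge\gamma$. Moreover $j_k^*\ge j^*$ and $h^*_{\varepsilon k}\ge h_\varepsilon^*$. By (2.13), a weak limit point $(w_\varepsilon,p_\varepsilon)$ of $(w_k,p_k)$ satisfies

$$\int[j^*(w_\varepsilon)+h_\varepsilon^*(p_\varepsilon)]\,dx\le-\gamma.$$

As $\varepsilon\downarrow0$ we have $h_\varepsilon^*\uparrow h^*$. A second weak limit $(w,p)$ therefore satisfies (1.5), $\Lambda^*p+w=f$ and $\int[j^*(w)+h^*(p)]\le-\gamma$. Since $\int(wy+pu)=\int fy$, we conclude that

$$\int[j(y)+j^*(w)-wy]\,dx+\int[h(u)+h^*(p)-pu]\,dx\le0.$$

Both integrands are nonnegative, so they vanish a.e. This is (1.3), and Theorem 1 is proved. ∎

**3. Proof of Theorem 2.** Here $\Gamma$ is lower semicontinuous. The relation $f\in\partial\Gamma(y)$ means that $y$ is the unique minimizer in $H^2\cap H_0^1$ of

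$$\int\big[\tfrac12(\Delta y)^2+j(y)-fy\big]dx.$$

*Sufficiency.* Let $\rho=2n/(n+1)$ and let $M^\rho$ be the Hardy–Littlewood maximal function of $|f|^\rho$. Since $\rho<2\le r$, we have $M\in L^r$. Put $b(t)=\min\{j(t),j(-t)\}/t$ for $t>0$, and $b(0)=0$. We claim that for every $j$, with constants independent of $j$,

$$\|y\|_{r(\kappa-1)}\le C\|f\|_r,\qquad b(|y|/C_0)\le C_0M\ \text{ a.e.} \tag{3.1}$$

Replace $j$ by its Moreau–Yosida approximations, which increase to $j$, and $f$ by smooth functions converging in $L^r$. The minimizers converge weakly in $H^2$ to $y$. Along a subsequence they converge a.e., as do the maximal functions. So it suffices to prove (3.1) when $j'$ is Lipschitz and $f$ is smooth.

Then $y\in C^4(\bar\Omega)$ and

$$-\Delta y=p,\qquad-\Delta p+j'(y)=f,\qquad y=p=0\text{ on }\partial\Omega.$$

Extend all functions by zero. The function $W=j(y)+p^2/2$ belongs to $C^{1,1}(R^n)$. In $\Delta W$ the terms $\pm pj'(y)$ cancel, and we get

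$$-\Delta W+|\nabla p|^2\le fp\quad\text{in }R^n. \tag{3.2}$$

Thus $W$ is bounded by the Newtonian potential of $|f|\sqrt{2W}$. With $1/\tau=1/r-2/n$, the Hardy–Littlewood–Sobolev inequality gives $\|W\|_{\tau/2}\le C\|f\|_r\|W\|_{\tau/2}^{1/2}$. Hence $\|p\|_\tau\le C\|f\|_r$. A second application, to $-\Delta y=p$, gives the first part of (3.1).

For the second part fix $x_0\in\Omega$ and write $M=M(x_0)$. Denote by $\langle\cdot\rangle_R$ the mean over the ball $B_R$ centred at $x_0$, and set

$$Y(R)=\langle y^2\rangle_R^{1/2},\qquad D(R)=Y(R)+R^4M.$$

We show that, with $C=C(n)$,

$$\langle R^2|\nabla y|^2+R^4W\rangle_{R/2}\le CD(R)^2,\qquad|y(x_0)|\le CD(R). \tag{3.3}$$

By scaling we may take $R=1$. Let $\eta$ be a cutoff between $B_{1/2}$ and $B_1$. Multiply the first equation by $\eta^2y$ and the second by $\eta^4y$. Using $yj'(y)\ge j(y)$ and Sobolev's inequality with the exponent $\rho'=2n/(n-1)$, we obtain

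$$\|\eta\nabla y\|_2^2\le C\,(\|\eta^2p\|_2+Y)\,Y,$$

$$\|\eta^2p\|_2^2+\int\eta^4j(y)\le C\,(\|\eta^2p\|_2+M)(\|\eta\nabla y\|_2+Y).$$

Young's inequality gives the first estimate in (3.3).

Next put $S=\sup_{t\le1/2}\langle W\rangle_t<\infty$. For $t\le1/4$, multiply (3.2) by the square of a cutoff between $B_t$ and $B_{2t}$. Sobolev's inequality gives $\langle|p|^{\rho'}\rangle_t^{1/\rho'}\le C(S^{1/2}+M)$, whence

$$\langle|fp|\rangle_t\le CM(S^{1/2}+M).$$

Recall the mean value inequality: if $-\Delta v\le g$ with $g\ge0$, then

$$\langle v\rangle_t\le\langle v\rangle_R+R^2\sup_{s\le R}\langle g\rangle_s,\qquad t\le R.$$

Applied to $W$, it gives $S\le CD(1)^2+CM(S^{1/2}+M)$, so $S\le CD(1)^2$. By Kato's inequality, $-\Delta|y|\le|p|$ in $R^n$. The mean value inequality for $|y|$ now gives $|y(x_0)|\le CY(1)+CS^{1/2}$, which completes (3.3).

Let $t>0$ and suppose $\mu=b(t)>0$. By convexity $|y|\le t+j(y)/\mu$. Combine this with (3.3) and the interpolation inequality

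$$Y(R/2)\le\delta R\langle|\nabla y|^2\rangle_{R/2}^{1/2}+C_\delta\langle|y|\rangle_{R/2}.$$

For $\delta$ small we find $C_1=C_1(n)$ such that

$$Y(R/2)\le\frac{D(R)}{128}+C_1\Big(t+\frac{D(R)^2}{\mu R^4}\Big). \tag{3.4}$$

Put $\varepsilon=1/(256C_1)$, suppose $M\le\varepsilon\mu$, and define $R_0$ by $\varepsilon\mu R_0^4=32C_1t$. If $R\ge R_0$ and $Y(R)\le\varepsilon\mu R^4$, then (3.4) gives

$$Y(R/2)\le\big(\tfrac1{64}+\tfrac1{32}+\tfrac1{64}\big)\varepsilon\mu R^4=\varepsilon\mu(R/2)^4.$$

The hypothesis holds for $R=2^kR_0$ with $k$ large, hence by descent for $R_0$. So $D(R_0)\le64C_1t$, and (3.3) yields $|y(x_0)|\le C_2t$. In other words, $t<|y(x_0)|/C_2$ implies $b(t)\le M/\varepsilon$. This proves (3.1).

Now assume (1.6) and let

$$G=\sup\{|\zeta|:\ \zeta\in\partial j(y+t),\ |t|\le1\}.$$

Where $|y|\ge1$, convexity gives $G\le\max j(\pm4y)/|y|$. Applying (1.6) finitely many times, we get

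$$G\le C\big(1+b(|y|/C_0)+|y|^{\kappa-1}\big),$$

so $G\in L^r$ by (3.1). For smooth $\phi$ vanishing on $\partial\Omega$, minimality and dominated convergence give

$$\int(f\phi-\Delta y\,\Delta\phi)\,dx\le\int j'(y;\phi)\,dx\le\|G\|_r\|\phi\|_P, \tag{3.5}$$

where $j'(y;\phi)$ is the directional derivative. The left side is therefore $\int w\phi$ for some $w\in L^r$. The inequality $\int w\phi\le\int j'(y;\phi)$ extends to all $\phi\in V$, so $w\in\partial j(y)$ a.e. Finally $p=-\Delta y$ satisfies $\Lambda^*p=f-w$, and (1.3) holds.

*Necessity.* Suppose (1.6) fails. There are $s_k$, with $|s_k|\to\infty$, such that

$$[j(2s_k)+j(-s_k)]/N_k\to\infty,\qquad N_k=1+j(s_k)+|s_k|^\kappa.$$

Along a subsequence, $j(s_kt)/N_k$ converges in $[0,\infty]$ for every rational $t$. The closure of the set where the limit is finite is an interval $I$, with $[0,1]\subset I\ne R$. Choose $L_k\to\infty$ so slowly that the functions

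$$j_k(t)=j(s_kt)/(N_kL_k)$$

still tend to $\infty$ outside $I$. They tend to $0$ in the interior of $I$, locally uniformly and together with their subgradients.

Let $a$ be a finite end of $I$. Put $\sigma=1$ if it is the right end and $\sigma=-1$ if it is the left one. Consider the annulus $A=\{\frac12<|x|<\frac32\}$ and the unit sphere $\Sigma$. Put

$$v_0(x)=\zeta(x)\big(a-\sigma\big||x|-1\big|^3\big),$$

where $0\le\zeta\le1$ is a smooth radial function, equal to $1$ on $A$ and supported in $\{\frac14<|x|<\frac74\}$. Then $v_0$ maps $\bar A\setminus\Sigma$ into the interior of $I$, and

$$\Delta^2v_0=g-12\sigma\,d\Sigma,$$

where $g$ is bounded and $d\Sigma$ is the surface measure. Set $E(v)=\int_A[\frac12(\Delta v)^2-gv]$. If $v\in v_0+H_0^2(A)$ takes its values in $I$, then

$$E(v)-E(v_0)=\tfrac12\|\Delta(v-v_0)\|_2^2-12\sigma\int_\Sigma(v-a)\ge\tfrac12\|\Delta(v-v_0)\|_2^2. \tag{3.6}$$

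Let $v_k$ minimize $E(v)+\int_Aj_k(v)$ over $v_0+H_0^2(A)$. By uniqueness it is radial. Fix $\chi\in C_0^\infty(A)$ with $0\le\chi\le1$ and $\chi=1$ on a neighbourhood $A'$ of $\Sigma$. For small $\delta>0$, the function $v_0-\sigma\delta\chi$ maps $\bar A$ into the interior of $I$. Comparison with it shows that the upper limit of the minimal values is at most $E(v_0)$.

Hence the $v_k$ are bounded in $H^2(A)$ and, being radial, relatively compact in $C(\bar A)$. By Fatou's lemma every limit point takes its values in $I$. By (3.6), $v_k\to v_0$ uniformly.

The argument of (3.5) gives $\Delta^2v_k+w_k=g$ in $A$, with bounded functions $w_k\in\partial j_k(v_k)$. They converge as distributions to the singular measure $12\sigma\,d\Sigma$, so $\|w_k\|_{L^r(A')}\to\infty$. On compact subsets of $A\setminus\Sigma$ they tend to $0$ uniformly. By interior elliptic estimates, $v_k\to v_0$ in $W^{4,r}_{loc}(A\setminus\Sigma)$.

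Put $V_k=v_0+\chi(v_k-v_0)\in W^{4,r}(R^n)$. Let $\omega_k$ equal $w_k$ on $A'$, and elsewhere the element of $\partial j_k(V_k)$ of least modulus. For large $k$, the values of $V_k$ outside $A'$ lie in the convex hull of $0$ and a fixed compact subset of the interior of $I$. So $\omega_k\to0$ uniformly there. Both $V_k$ and $\omega_k$ are supported in $\{|x|<2\}$, and

$$\omega_k\in\partial j_k(V_k),\qquad\|\Delta^2V_k+\omega_k\|_r\le C,\qquad\|\omega_k\|_r\to\infty. \tag{3.7}$$

Define $\ell_k\to0$ by $\ell_k^4=s_k^2/(N_kL_k)$. The functions

$$y=s_kV_k(x/\ell_k),\qquad w=s_k\ell_k^{-4}\omega_k(x/\ell_k)$$

satisfy $w\in\partial j(y)$. For them the two norms in (3.7) are multiplied by

$$e_k=|s_k|\,\ell_k^{\,n/r-4}\le L_k^{-(n-4r)/(4r)}\to0.$$

Here we used $N_k\ge|s_k|^\kappa$ and $\kappa-2=4r/(n-4r)$.

Given a ball and $\delta>0$, add up $\lceil(\delta/e_k)^r\rceil$ translates of this pair with disjoint supports. They fit in the ball for large $k$, because $\ell_k^n/e_k^r=(\ell_k^4/|s_k|)^r\to0$. For large $k$ the sum satisfies $\|\Delta^2y+w\|_r\le2C\delta$ and $\|w\|_r\ge1$.

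Doing this in a sequence of disjoint balls of $\Omega$, we obtain pairs $y^i,w^i$ supported in these balls, with

$$w^i\in\partial j(y^i),\qquad\|w^i\|_r\ge1,\qquad\|f^i\|_r\le2^{-i},\quad\text{where } f^i=\Delta^2y^i+w^i.$$

Multiplication by $y^i$ gives $\|\Delta y^i\|_2\le C2^{-i}$. So $y=\sum y^i$ converges in $H^2$, and $f=\sum f^i$ converges in $L^r$. The partial sums lie in the graph of $\partial\Gamma$, which is closed. Thus $f\in\partial\Gamma(y)$.

But $\Delta^2y=f^i-w^i$ on the $i$-th ball, so $\Delta^2y\notin L^r$ and (1.3) has no solution. Theorem 2 is proved. ∎

**4. Applications to control problems.** Let $L_0:V\to R$ be convex and continuous. It may be, for instance, a tracking term or an integral functional of the state with growth of order $P$. Consider the problem

$$\inf\Big\{L_0(y)+\int_\Omega[j(y)+h(u)]\,dx\ :\ [y,u]\in V\times V,\ \Lambda y=u\Big\}. \tag{4.1}$$

Since $h$ may take the value $+\infty$, the control may be constrained to any closed interval containing $0$.

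**Corollary 1.** *Under the hypotheses of Theorem 1, a pair $[y,u]$ with $\Lambda y=u$ is optimal for* (4.1) *if and only if there is $p\in\mathrm{Dom}\,\Lambda^*$ such that*

$$-\Lambda^*p\in\partial L_0(y)+\partial J(y),\qquad p\in\partial h(u)\ \text{ a.e.} \tag{4.2}$$

*Proof.* As $L_0$ is continuous, optimality is equivalent to $0\in\partial L_0(y)+\partial\Gamma(y)$. Now apply (1.2). ∎

For $\Lambda=-\Delta$ this applies to every $1<P<\infty$. It extends Corollary 2 of [11], for separated costs and with the identity as control operator, to state costs $|y|^q$ of any degree $q\ge P$.

We end with a parabolic example. Let $D$ be a bounded smooth domain of any dimension, $Q=\,]0,T[\,\times D$ and $P=2$. Take $\Lambda=\partial_t-\Delta$ with zero initial and lateral data. Its semigroup is $(T_\tau y)(t)=e^{\tau\Delta}y(t-\tau)$ for $t>\tau$, and $0$ otherwise, so (A) holds.

**Corollary 2.** *Let $y_d\in L^2(Q)$ and $2\le q<\infty$, and let $h$ be as in Section 1. A control $u\in L^2(Q)$ minimizes*

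$$\int_Q\Big[\tfrac12(y-y_d)^2+\tfrac1q|y|^q+h(u)\Big]dx\,dt,$$

*subject to $y_t-\Delta y=u$, $y(0)=0$, $y|_{\partial D}=0$, if and only if $|y|^{q-1}\in L^2(Q)$ and there is $p\in H^1(0,T;L^2(D))\cap L^2(0,T;H^2(D)\cap H_0^1(D))$ such that*

$$p_t+\Delta p=y-y_d+|y|^{q-2}y,\qquad p(T)=0,\qquad p\in\partial h(u)\ \text{ a.e. in }Q.$$

Indeed, by $L^2$ regularity for the heat equation, $\mathrm{Dom}\,\Lambda^*$ consists of the functions of this class which vanish at $t=T$. The assertion is then (4.2).
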